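\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[utf8]{inputenc}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{The cost of exact confidence bounds for a binomial proportion under adaptive sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Adaptive sampling can invalidate fixed-sample confidence bounds, and exact coverage is usually restored by widening the bounds or by computations tailored to the design. We prove that the ordinary lower Clopper--Pearson bound remains exact, at every level and without correction, under every adaptive design in which turning a failure into a success cannot reduce the number of successes found. The design may choose both which unit to examine next and when to stop. This covers index policies for bandits, two-armed Thompson sampling, the randomised play-the-winner rule, futility stopping and adaptive cluster sampling. Fisher's one-sided test against a separately sampled control also remains exact. By contrast, an upper bound that is monotone in the number of failures is exact for all these designs only if it is a confidence sequence. When the failures satisfy the mirror-image condition as well, the two-sided Clopper--Pearson interval is exact, and at conventional levels we show that all of its excess length $1/n$ is needed for this. The key step uses Stanley's theorem on $h$-vectors of shellable complexes.
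\\[1.5mm] {\bf Keywords:} Adaptive design; bandit; Clopper--Pearson interval; expected length; Fisher's exact test; shellable complex.
\end{abstract}

\section{Introduction}\label{intro}
Binary data are often collected adaptively. A clinical trial gives more patients the treatment that is doing well, an online experiment is run by a bandit algorithm, or a survey follows up the neighbours of every positive case. The number of successes is then no longer binomial, and the usual argument for the coverage of a binomial confidence bound does not apply.

For a fixed sample size $n$, the price of the standard \emph{exact} methods, whose coverage is at least $1-\alpha$ for every $p$, is well understood. \citet{thulin} showed that the interval of \citet{cp} is longer than the recommended approximate intervals by $1/n$ to leading order, and that the one-sided bound pays $1/(2n)$. He also explained how the Clopper--Pearson limits arise from Bayesian limits by removing the prior observations. Bayesian limits do not depend on the sampling design. It is therefore natural to ask how far the frequentist guarantee of the Clopper--Pearson limits depends on it, and what exactness costs when $n$ is not fixed.

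Some restriction is needed, since an experimenter who samples until a fixed-sample bound excludes the true $p$ will eventually succeed. The known finite-sample remedies either require the design to be specified and its sampling distribution computed, or protect against all designs at once. The second approach increases the distance from the estimate to the bound by an unbounded factor, of order at least $(\log\log n)^{1/2}$.

Our first main result is that neither remedy is needed for the lower bound in a large class of designs. It suffices that the number of successes found is a nondecreasing function of the underlying outcomes. Nothing is assumed about the order in which units are examined or about the distribution of the sample size. The class contains designs under which the sample proportion is far from normal and the upper bound has coverage close to zero. We extend the result to Fisher's exact test and, under a somewhat stronger condition, to normal and Poisson outcomes.

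Our second main result determines the remaining costs. For the same class, the upper bound must pay the full price of protection against all designs. For designs that treat failures monotonically too, the two-sided Clopper--Pearson interval is exact, and no competitor with this property is shorter on average at order $1/n$. The excess length for which the interval has been criticised \citep{ac,bcd} is thus what validity under these designs costs.

Section \ref{methods} describes the bounds, the designs and earlier work. Section \ref{onesided} treats one-sided bounds and tests, and Section \ref{twosided} treats two-sided intervals. Section \ref{disc} discusses the limits of the results. The proofs are in the appendix.

\section{Confidence methods and adaptive designs}\label{methods}

\subsection{The Clopper--Pearson bounds}
Let $0<\alpha<1$ and $q=1-p$, and let $B(\alpha,a,b)$ be the $\alpha$-quantile of the $Beta(a,b)$ distribution. After $s$ successes and $f$ failures, the one-sided $1-\alpha$ Clopper--Pearson bounds are
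\[
p_L(s,f)=B(\alpha,s,f+1),\qquad p_U(s,f)=B(1-\alpha,s+1,f),
\]
with $p_L(0,f)=0$ and $p_U(s,0)=1$. The two-sided interval is $(p_L,p_U)$ with $\alpha/2$ in place of $\alpha$. For $0<p<1$ we have $p_L(s,f)\geq p$ if and only if the binomial $p$-value
\begin{equation}\label{pi}
\pi(s,f)=P\{Bin(s+f,p)\geq s\}
\end{equation}
is at most $\alpha$. We always apply these formulas to the final counts as if the sample size had been fixed.

\subsection{Adaptive designs}
There are finitely many units $1,\ldots,\nu$, with independent outcomes $X_1,\ldots,X_\nu\in\{0,1\}$, where 1 is a success. Unless otherwise stated, all have success probability $p\in(0,1)$. A \emph{design} examines distinct units one at a time. At each step it uses the outcomes seen so far to decide whether to stop and, if not, which unit to examine next.

For an outcome vector $x$, let $Q(x)$ be the set of units examined, and let $S(x)$ and $F(x)$ be the numbers of successes and failures among them. With $x\leq y$ understood coordinatewise, we call the design
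\begin{itemize}
\item \emph{success-monotone} if $x\leq y$ implies $S(x)\leq S(y)$;
\item \emph{failure-monotone} if $x\leq y$ implies $F(x)\geq F(y)$;
\item \emph{monotone} if it has both properties;
\item \emph{expanding} if $x\leq y$ implies $Q(x)\subseteq Q(y)$.
\end{itemize}
An expanding design is success-monotone. A design may also use external randomness independent of the $X_i$. The property in question is then required for each value of that randomness.

\subsection{Examples}\label{examples}

\emph{Bandits and response-adaptive trials.} Consider one arm in an experiment with a fixed number of rounds. Its units are its successive potential responses, and the responses of the other arms count as external randomness. The design is expanding in both of the following cases.
\begin{enumerate}
\item There are any number of arms, and the arm with the largest index is used, with ties broken in a fixed order. The index of an arm depends only on its own numbers of trials and successes, and is nondecreasing in the latter. Examples are greedy and Gittins index policies, and upper confidence bound policies tuned to the horizon.
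\item There are two arms. The probability of using an arm is a function of the numbers of trials and successes in the two arms, and is nondecreasing in its own successes. Examples are Thompson sampling with independent priors and the randomised play-the-winner rule of \citet{wd}.
\end{enumerate}
To see this, run the experiment with responses $x\leq y$ for the given arm, using the same uniform random number in each round. Whenever the two runs have used the arm equally often, the counts of the other arms agree. If the $x$-run then uses the arm, so does the $y$-run. The $x$-run can therefore never get ahead.

\emph{Futility stopping.} Units are taken in a fixed order, and at any number of interim analyses sampling ends if there are too few successes, as in the designs of \citet{simon}. Such a design is expanding.

\emph{Link tracing.} The units are the vertices of a graph. Some initial vertices are examined, and then all neighbours of every success found. This is adaptive cluster sampling \citep{thompson}, and it is expanding. Alternatively, let the units be the edges. Start from a root and, for as long as possible, test an untested edge from a reached vertex to an unreached one, which is reached if the test succeeds. This design is in general not expanding, because a success makes other tests unnecessary. It is success-monotone, since $S+1$ is the size of the component of the root. Any success-monotone design remains so if it is also stopped at its $r$th success.

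\emph{Boundaries and staircases.} Take the units in a fixed order and stop as soon as the current counts satisfy $f\geq d(s)$, where the integers $0\leq d(s)\leq\nu-s$ are arbitrary. If $G_s$ is the number of failures before the $s$th success, then $S\geq s$ exactly when $G_{j+1}<d(j)$ for all $j<s$. Turning a failure into a success cannot increase any $G_j$, so the design is success-monotone. When $d$ is nonincreasing we call it a \emph{staircase design}. Its stopping set is then closed under increasing either count, so by symmetry it is monotone. Fixed sample sizes, curtailed sampling and truncated inverse sampling are staircase designs.

\subsection{Other methods for adaptive data}
The description of binomial sampling plans by lattice paths goes back to \citet{gms}. For a specified multistage plan, exact limits can be computed by ordering the stopping points \citep{jt}; for a single deterministic boundary as above, a similar ordering gives an easy proof of Theorem \ref{main}. \citet{chen} tune sequential plans numerically to obtain exact coverage, and \citet{baas} compute design-specific exact tests for response-adaptive trials. Confidence sequences \citep{robbins,howard} cover $p$ at all sample sizes simultaneously and so need no knowledge of the design.

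For uncorrected procedures, asymptotic validity is known when the sample size is nearly deterministic, as it is for certain upper confidence bound algorithms \citep{kz}. Asymptotic normality can fail for other common bandit algorithms \citep{zjm}. The work closest to ours is that of \citet{nie} and \citet{shin}, who showed that the sample mean of an arm is negatively biased under monotonicity conditions on the sampling rule. The optimistic sampling of \citet{shin} is essentially the expanding property for units taken in a fixed order, and the coupling in our first example follows these papers. Their theorems concern expectations and do not give coverage probabilities.

\section{One-sided bounds}\label{onesided}

\subsection{Coverage of the lower bound}

\begin{theorem}\label{main}
Let $0<p<1$, and let the outcomes be independent with success probabilities $p_i\leq p$. Under every success-monotone design and for every $\alpha\in(0,1)$,
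\[
P\{p_L(S,F)\geq p\}\leq\alpha.
\]
Likewise, if all $p_i\geq p$, then $P\{p_U(S,F)\leq p\}\leq\alpha$ under every failure-monotone design.
\end{theorem}

When all $p_i$ equal $p$, this says that the lower Clopper--Pearson bound is exact. The analyst needs only the two counts and the knowledge that the design is success-monotone. In a bandit experiment of the above type with $K$ arms, the bounds computed with $\alpha/K$ hold simultaneously with probability at least $1-\alpha$, and hence also for an arm selected afterwards. In link tracing, (\ref{pi}) is a valid $p$-value for the hypothesis that no unit has risk above $p$, whatever the graph.

The proof rests on the following fact. Present a success-monotone design with $s$ successes and $f$ failures in random order. The probability that it examines all of them and asks for another is nonincreasing in $f$. This is not evident, because inserting a failure can send the design to entirely different units. We show that these probabilities form the normalised $h$-vector of a shellable simplicial complex, and apply a theorem of \citet{stanley}. That theorem was used by \citet{bp} to bound network reliability, and the study of decision trees through simplicial complexes is familiar from \citet{kss}.

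The definition of an expanding design also makes sense for real-valued outcomes. Theorem \ref{main} carries over to that setting.

\begin{corollary}\label{other}
Let $X_1,\ldots,X_\nu$ be i.i.d.\ real random variables, sampled by a measurable expanding design. Let $N\geq1$ be the number of units examined and $T$ the sum of their outcomes.
\begin{enumerate}
\item[(a)] If the $X_i$ are normal with mean $\mu$ and variance $\sigma^2$, then $(T-N\mu)/(\sigma\sqrt N)$ is stochastically no larger than a standard normal variable.
\item[(b)] If the $X_i$ are Poisson with mean $\lambda$, then the $p$-value $\sum_{j\geq T}e^{-N\lambda}(N\lambda)^j/j!$ is at most $\alpha$ with probability at most $\alpha$.
\item[(c)] For any distribution and any fixed $c$, the lower Clopper--Pearson bound for $P(X_1>c)$, computed from the examined units, is exact.
\end{enumerate}
\end{corollary}

\subsection{Comparison with a control}
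Suppose that a control group yields $k$ successes and $j$ failures, and that a treatment group yields $s$ successes and $f$ failures. Fisher's one-sided $p$-value $\kappa(k,j;s,f)$ is the probability that, in a uniformly random arrangement of $k+s$ successes and $j+f$ failures, the first $k+j$ positions contain at most $k$ successes. Its classical justification conditions on the margins of the table. After adaptive sampling the conditional distribution need not be hypergeometric, and it may be degenerate. The test nevertheless keeps its level.

\begin{theorem}\label{fisher}
Let the control counts $(S_0,F_0)$ come from a monotone design, for instance a fixed sample size, with success probability $p\in(0,1)$. Independently, let $(S,F)$ come from a success-monotone design with success probabilities at most $p$. Then, for every $\alpha\in(0,1)$,
\[
P\{\kappa(S_0,F_0;S,F)\leq\alpha\}\leq\alpha.
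\]
\end{theorem}

For example, patients may be allocated among experimental arms by an index policy, and each arm compared with a control group of fixed size by the ordinary Fisher test. If both groups follow independent monotone designs and each has a constant success probability, the theorem applies in both directions. The equal-tailed two-sided test is then exact too.

\subsection{The cost of exact one-sided bounds}
For fixed $n$, $p_L$ is the largest exact lower bound that is nondecreasing in the number of successes \citep{buehler}. Since fixed sample sizes are success-monotone, Theorem \ref{main} shows that it is also the largest such bound that is exact under all success-monotone designs. In particular, at every outcome it is at least as large as any lower confidence sequence that is nondecreasing in the number of successes. For the lower bound, adaptivity costs nothing. The upper bound is at the other extreme.

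\begin{theorem}\label{upper}
Let $U(s,f)$ be nonincreasing in $f$, and let $(S_n,F_n)$ be the counts after $n$ trials of an infinite Bernoulli$(p)$ sequence. Then $P\{U(S,F)<p\}\leq\alpha$ under every success-monotone design if and only if
\begin{equation}\label{cs}
P\{U(S_n,F_n)<p\mbox{ for some }n\geq0\}\leq\alpha.
\end{equation}
In that case, with probability at least $1-\alpha$,
\[
\limsup_{n\to\infty}\frac{U(S_n,F_n)-S_n/n}{(2pq\,n^{-1}\log\log n)^{1/2}}\geq1.
\]
The infimum of the coverage of $p_U$ over success-monotone designs is zero.
\end{theorem}

A two-sided interval for these designs can thus be formed from the Clopper--Pearson bound below and a confidence sequence above, each at level $1-\alpha/2$.

\section{Two-sided intervals}\label{twosided}

\subsection{Coverage}
Applying both parts of Theorem \ref{main} with $\alpha/2$ gives the following.

\begin{corollary}\label{two}
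The two-sided Clopper--Pearson interval is exact under every monotone design.
\end{corollary}

The shorter exact intervals need not share this property. The test of \citet{blaker} rejects $p=0.36$ at the 5\,\% level both after 3 successes in 3 trials and after no successes in 8 trials, with $p$-values $0.047$ and $0.032$. If sampling stops at the third success or the eighth failure, whichever comes first, the corresponding 95\,\% confidence set has coverage at most $1-0.36^3-0.64^8<0.926$.

\subsection{The cost of the exact interval}
For fixed $n$, the known optimality of the Clopper--Pearson interval is relative to equal-tailed competitors \citep{tz}. When validity under monotone designs is required, it is asymptotically optimal among all nonrandomised confidence sets. They need not be equal-tailed, nested or connected.

For Borel sets $C(s,f)\subseteq[0,1]$, let $\bar L_{n,m}(C)$ be the mean Lebesgue measure of $C(s,f)$ over all outcomes with $n\leq s+f<n+m$. This is a weighted average, over $m$ consecutive sample sizes, of the expected length integrated over $p\in(0,1)$. We write $CP$ for the Clopper--Pearson interval and $J$ for the Jeffreys interval, whose limits are the $\alpha/2$ and $1-\alpha/2$ quantiles of $Beta(s+1/2,f+1/2)$.

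\begin{theorem}\label{optimal}
Let $0<\alpha\leq0.1$, and let $m\to\infty$ with $m=o(n^{1/2})$ as $n\to\infty$. Suppose that $C_n(S,F)$ has coverage at least $1-\alpha$, for all $p$, under every staircase design whose sample size always lies in $[n,n+m)$. Then
\[
\bar L_{n,m}(C_n)\geq\bar L_{n,m}(CP)-o(n^{-1}),
\]
and consequently $\bar L_{n,m}(C_n)\geq\bar L_{n,m}(J)+n^{-1}-o(n^{-1})$.
\end{theorem}

Shorter exact intervals work by letting one tail use error probability that the other cannot use at the given $n$. A staircase design can realise the two tails at different sample sizes, which removes this gain. Since $m$ may grow arbitrarily slowly, very little flexibility in the sample size is needed.

\section{Discussion}\label{disc}

\subsection{Which designs are covered?}
Success-monotonicity must be checked for the design as a whole. Stopping as soon as the result is significant violates it. A cap on the total number of tests can violate it in link tracing, since an added success may divert tests to a barren region. We have not established it for Thompson sampling with three or more arms, where the responses of one arm affect the allocation among the others.

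All coverage statements are unconditional. They do not hold given the final sample size, or given that an arm was selected. Theorem \ref{fisher} does not cover two arms that compete with each other in a bandit. Finally, some averaging over sample sizes is necessary in Theorem \ref{optimal}. A procedure that uses any fixed-sample exact interval at one sample size, and $[0,1]$ at all others, is exact under every design.

\subsection{Conclusions}
Many adaptive designs are built to find successes, and the question asked afterwards is whether the success probability is high. When the design is success-monotone, the classical exact bound answers this question with no adjustment, and the cost of adaptivity falls entirely on the upper bound. When the design is monotone in both counts, the two-sided Clopper--Pearson interval can be used as it stands, and its excess length $1/n$ cannot be reduced without losing this guarantee.

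\appendix
\section*{Appendix: Proofs}

By conditioning on the external randomness, we may assume that designs are nonrandomised. Suppose for now that all success probabilities equal $p\in(0,1)$. List the outcomes in the order in which they are examined, and continue the list with fresh trials after the design stops. Each unit is chosen before its outcome is seen, so the list is an i.i.d.\ Bernoulli$(p)$ sequence. Let $G_s$ be the number of failures before its $s$th success, with $G_0=0$. Then $\pi(s,f)=P(G_s\leq f)$, and we put $\pi(s,-1)=0$.

Let $e(s,f)$ be the proportion of the $\binom{s+f}{s}$ arrangements of $s$ successes and $f$ failures for which, if the list begins with that arrangement, the design examines more than $s+f$ units.

We use the following result. Let $\Delta$ be a family of subsets of a finite set that is closed under taking subsets, and whose maximal members $T_1,\ldots,T_t$ all have the same size. This ordering is a \emph{shelling} if for each $i$ there is an $R_i\subseteq T_i$ such that the subsets of $T_i$ contained in no earlier $T_j$ are exactly those containing $R_i$. The numbers $h_f=\#\{i:|R_i|=f\}$ then form the $h$-vector of $\Delta$.

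\medskip
\noindent\textbf{Stanley's theorem} (\citealp{stanley}; see \citealp[Theorem 8.34]{ziegler}). \emph{If $\Delta$ has a shelling, then there is a set of monomials, closed under taking divisors, that has exactly $h_f$ members of degree $f$ for every $f\geq0$.}

\begin{lemma}\label{hvector}
For a success-monotone design, $e(s,f+1)\leq e(s,f)$ for all $s,f\geq0$.
\end{lemma}

\begin{proof}
Identify an outcome vector with its set $Y$ of failing units, and let $\Delta=\{Y:S\geq s+1\}$. By success-monotonicity, $\Delta$ is closed under taking subsets. If $\Delta$ is empty, then $e(s,\cdot)=0$ and there is nothing to prove.

Consider the sequences $w$ of outcomes that the design can observe up to and including an $(s+1)$th success. Each $w$ determines a set $A_w$ of $s+1$ units found to be successes and a set $R_w$ of units found to be failures. Put $T_w=\{1,\ldots,\nu\}\setminus A_w$. The set $Y$ produces $w$ if and only if $R_w\subseteq Y\subseteq T_w$, and each $Y\in\Delta$ produces exactly one $w$. Hence the $T_w$ are distinct, have the same size, and are the maximal members of $\Delta$.

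Order the sequences lexicographically, with success before failure. Let $Y\subseteq T_w$. Then $Y\in\Delta$, and all units in $A_w$ are successes under $Y$. So either $Y$ produces $w$, or the first deviation from $w$ is a success in place of a failure and $Y$ produces an earlier sequence. It follows that the sequence produced by $Y$ is the first $w$ with $Y\subseteq T_w$. The order is therefore a shelling, with sets $R_w$. Its $h$-vector counts the sequences $w$ by their number of failures, so
\[
h_f=\binom{s+f}{s}e(s,f).
\]

Take the set $\mathcal M$ of monomials given by Stanley's theorem. Since $h_1\leq s+1$, we may regard them as monomials in $s+1$ variables. There are $\binom{s+f}{s}$ such monomials of degree $f$, so $e(s,f)$ is the probability that a uniformly chosen one lies in $\mathcal M$. If its exponents are $a_1,\ldots,a_{s+1}$, multiply it by the $i$th variable with probability $(a_i+1)/(s+f+1)$. The result is uniform among the monomials of degree $f+1$, because the transition probabilities into each of them sum to $(f+1)/(s+f+1)$. If the result lies in $\mathcal M$, so does the original monomial. Thus $e(s,f+1)\leq e(s,f)$.
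\end{proof}

For $s\geq1$, let $M_s$ be the continuous function on $[0,\infty)$ with $M_s(0)=0$ that has slope $e(s-1,f)$ on $[\pi(s,f-1),\pi(s,f)]$ for each $f\geq0$, and is constant on $[1,\infty)$. Since $P(S\geq s\mid G_s=f)=e(s-1,f)$,
\[
M_s(\pi(s,f))=P(S\geq s,\,G_s\leq f),\qquad M_s(1)=P(S\geq s).
\]
The function $M_s$ is nondecreasing, has finitely many linear pieces, satisfies $M_s(b)\leq b$, and vanishes for $s>\nu$. For a success-monotone design it is concave, by Lemma \ref{hvector}.

\begin{lemma}\label{step}
For a success-monotone design, all $s\geq1$ and all $b\geq0$,
\[
P\{S=s,\ \pi(s,F)\leq b\}\leq M_s(b)-M_{s+1}(b).
\]
\end{lemma}

\begin{proof}
For $b\geq1$ both sides equal $P(S=s)$. For $f\geq0$, let $\ell_f$ be the affine function that agrees with $M_{s+1}$ on $[\pi(s+1,f-1),\pi(s+1,f)]$. Its slope is $e(s,f)$, and $\ell_f\geq M_{s+1}$ by concavity.

The event $\{S\geq s,\,G_s\leq f\}$ occurs when the design reaches one of the counts $(s,0),\ldots,(s,f)$. The design then does exactly one of three things: it stops at one of these counts, leaves them by a success, or leaves them by a failure at $(s,f)$. The second possibility has probability $M_{s+1}(\pi(s+1,f))$. The third has probability
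\[
e(s,f)P(G_s\leq f<G_{s+1})=e(s,f)\{\pi(s,f)-\pi(s+1,f)\}.
\]
Adding the three probabilities gives
\begin{equation}\label{balance}
M_s(\pi(s,f))=P(S=s,\,F\leq f)+\ell_f(\pi(s,f)).
\end{equation}

Given $b<1$, choose $f\geq0$ with $\pi(s,f-1)\leq b<\pi(s,f)$. On this interval $M_s-\ell_f$ is affine. We claim that it is at least $P(S=s,\,F<f)$ at both endpoints. At the right endpoint this follows from (\ref{balance}). At the left endpoint both quantities are zero if $f=0$. If $f\geq1$, the lines $\ell_{f-1}$ and $\ell_f$ meet at $\pi(s+1,f-1)\leq\pi(s,f-1)$, and $\ell_f\leq\ell_{f-1}$ to the right of their meeting point. The claim then follows from (\ref{balance}) with $f-1$ in place of $f$. Hence
\[
M_s(b)-M_{s+1}(b)\geq M_s(b)-\ell_f(b)\geq P(S=s,\,F<f)=P\{S=s,\ \pi(s,F)\leq b\}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
First let all $p_i=p$. Since $\pi(0,f)=1$, summing Lemma \ref{step} over $s\geq1$ gives
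\[
P\{\pi(S,F)\leq\alpha\}\leq M_1(\alpha)\leq\alpha.
\]
In general, write $X_i=W_iX_i'$, where all the $W_i$ and $X_i'$ are independent Bernoulli variables with means $p_i/p$ and $p$, respectively. Condition on the $W_i$. The units with $W_i=0$ are then known failures. Leaving them out of the count gives a success-monotone design for the remaining $X_i'$, with counts $(S,F')$ where $F'\leq F$. The first case applies to this design, and $\pi(S,F)\geq\pi(S,F')$. The statement about $p_U$ follows by interchanging successes and failures.
\end{proof}

\begin{proof}[Proof of Corollary \ref{other}]
(a) We may take $\mu=0$ and $\sigma=1$. Replace unit $i$ by $k$ Bernoulli$(1/2)$ trials with sum $V_i$, all of which are examined when the unit is chosen, and run the design on the values $(2V_i-k)/\sqrt k$. This is an expanding design for the trials, so Theorem \ref{main} applies to its binomial $p$-value $\pi_k$. Couple the standardised sums so that they converge almost surely to the $X_i$ as $k\to\infty$. Each set $\{x:i\in Q(x)\}$ is increasing and so has a boundary of Lebesgue measure zero. Hence, almost surely, the examined set equals $Q(X)$ for all large $k$, and $\pi_k\to1-\Phi(T/\sqrt N)$ by the central limit theorem. Fatou's lemma gives $P\{1-\Phi(T/\sqrt N)<\alpha\}\leq\alpha$ for every $\alpha$.

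(b) Use $k$ Bernoulli$(\lambda/k)$ trials per unit, and run the design on the sums $V_i$. These can be coupled so that almost surely they equal the $X_i$ for all large $k$. Then $\pi_k$ converges to the Poisson $p$-value. Apply Fatou's lemma at a level $\alpha'>\alpha$ and let $\alpha'\downarrow\alpha$.

(c) We may assume $0<P(X_1>c)<1$. For each unit, draw one value from the conditional distribution given $X_1>c$ and one from that given $X_1\leq c$, and let an independent Bernoulli variable with mean $P(X_1>c)$ select between them. Given the drawn values, the design is expanding in the Bernoulli variables, and Theorem \ref{main} applies.
\end{proof}

The next lemma reduces the control group in Theorem \ref{fisher} to a staircase design.

\begin{lemma}\label{mixture}
The distribution of $(S,F)$ under a monotone design is a mixture of its distributions under staircase designs.
\end{lemma}

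\begin{proof}
By Lemma \ref{hvector} and its mirror image, $e$ is nonincreasing in both arguments. For $0<t<1$, the finite set $D_t=\{(s,f):e(s,f)>t\}$ is therefore the continuation set of a staircase design, whose own $e$-function is the indicator $1_{D_t}$. For any design, the probability of stopping at $(s,f)\neq(0,0)$ is
\[
p^sq^f\Big\{\binom{s+f-1}{s-1}e(s-1,f)+\binom{s+f-1}{s}e(s,f-1)-\binom{s+f}{s}e(s,f)\Big\},
\]
where terms with a negative argument are omitted. At $(0,0)$ it is $1-e(0,0)$. These expressions are affine in $e$, and $e=\int_0^11_{D_t}\,dt$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{fisher}]
We have $\kappa=1$ if $s=0$ or $j=0$. Otherwise $\kappa(k,j;s,f)$ is the probability that a $Beta(k+1,j)$ variable exceeds an independent $Beta(s,f+1)$ variable \citep{altham}. Thus $\kappa$ is nondecreasing in $k$ and $f$, is nonincreasing in $j$, and tends to 1 as $f\to\infty$. As in the proof of Theorem \ref{main}, we may assume that all treatment probabilities equal $p$. By Lemma \ref{mixture}, we may assume that the control follows a staircase $d$. We take $d(0)\geq1$, since otherwise the test never rejects.

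\emph{Step 1: the control outcomes.} In Steps 1 and 2, $G_i$ refers to the list of control outcomes, continued indefinitely. Let $w$ be the first index with $d(w)=0$. Let $\xi_0,\ldots,\xi_r$ be the successive points of the lattice path that moves by unit steps east and south through
\[
(0,d(0)),\ (1,d(0)),\ (1,d(1)),\ (2,d(1)),\ \ldots,\ (w,d(w-1)),\ (w,0).
\]
For $\xi_l=(i,j)$, put $H_l=\{G_i\geq j\}$ and $v_l=P(H_l)$. The events $H_l$ increase from the empty event to the sure event. Put $J_l=H_l\setminus H_{l-1}$.

If step $l$ goes east from $(k,j)$ to $(k+1,j)$, then $J_l=\{G_k<j\leq G_{k+1}\}$. This is the event that the control stops at $(k,j)$ with a failure. If the step goes south from $(k,j+1)$ to $(k,j)$, then $J_l=\{G_k=j\}$, the event that it stops at $(k,j)$ with a success.

In either case, for $s\geq1$, let $f^*$ be the largest $f$ with $\kappa(k,j;s,f)\leq\alpha$, or $-1$ if there is none, and put $\theta_{s,l}=\pi(s,f^*)$. As $l$ increases, $k$ does not decrease and $j$ does not increase, so $\theta_{s,l}$ is nonincreasing in $l$. By independence, the rejection probability is
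\begin{equation}\label{reject}
\sum_{s\geq1}\sum_{l=1}^r(v_l-v_{l-1})\,P\{S=s,\ \pi(s,F)\leq\theta_{s,l}\}.
\end{equation}

\emph{Step 2: a bound on the levels $\theta_{s,l}$.} For $\xi_l=(i,j)$, define
\[
\Lambda_{s,l}=E\big[\{\alpha-P(H_l\mid G_{i+s})\}^+\big]=\max_A E[(\alpha-1_{H_l})1_A],
\]
where the maximum is over events $A$ determined by $G_{i+s}$. Then $\Lambda_{s,0}=\alpha$ and $\Lambda_{s,r}=0$. Since $(G_i)$ is a Markov chain, $P(H_l\mid G_{i+s+1})$ is a conditional expectation of $P(H_l\mid G_{i+s})$. Jensen's inequality gives $\Lambda_{s+1,l}\leq\Lambda_{s,l}$. We claim that
\begin{equation}\label{drop}
\Lambda_{s,l-1}-\Lambda_{s,l}\geq(v_l-v_{l-1})\theta_{s,l}.
\end{equation}

Let $l\geq1$ and $\xi_l=(i,j)$. Given $G_{i+s}=g$, the trials before the $(i+s)$th success form a uniform arrangement of $i+s-1$ successes and $g$ failures. So $P(H_l\mid G_{i+s}=g)$ is zero for $g<j$, and equals $\kappa(i-1,j;s,g-j)$ otherwise. It is nondecreasing in $g$. Let $g^*$ be the largest $g$ for which it is at most $\alpha$, or $-1$ if there is none. The maximum defining $\Lambda_{s,l}$ is attained at $\{G_{i+s}\leq g^*\}$. With $(k,j)$ as in Step 1, put $A=\{G_{k+s}\leq g^*\}$.

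For a step south, $i=k$. Hence $E[(\alpha-1_{H_l})1_A]=\Lambda_{s,l}$, and $g^*\geq j+f^*$ because $\kappa$ is nondecreasing in its first argument.

For a step east, $i=k+1$ and $g^*=j+f^*\geq0$. Now $A$ is the disjoint union of the maximising event and $\{G_{k+s}\leq g^*<G_{k+s+1}\}$. Given the latter event, the first $k+s+g^*$ trials form a uniform arrangement of $k+s$ successes and $g^*$ failures. The conditional probability of $H_l$ is then the same as it is given $G_{k+s+1}=g^*$, and so is at most $\alpha$. Hence $E[(\alpha-1_{H_l})1_A]\geq\Lambda_{s,l}$.

In both cases the first coordinate of $\xi_{l-1}$ is $k$, so $A$ is admissible in the maximum defining $\Lambda_{s,l-1}$. Therefore
\[
\Lambda_{s,l-1}\geq E[(\alpha-1_{H_l})1_A]+P(J_l\cap A)\geq\Lambda_{s,l}+P(J_l\cap A).
\]
The event $J_l$ is determined by the first $k+j$ trials, so given $J_l$ the variable $G_{k+s}-j$ is distributed as $G_s$. Thus $P(A\mid J_l)\geq\pi(s,f^*)$, which proves (\ref{drop}).

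\emph{Step 3: summation over $s$.} Let $\Gamma_s$ be the greatest convex minorant on $[0,1]$ of the points $(v_l,\Lambda_{s,l})$, and put $t_s=-\Gamma_s'$. Then $\Gamma_s(0)=\alpha$, $\Gamma_s(1)=0$ and $\Gamma_{s+1}\leq\Gamma_s$. Suppose that the linear piece of $\Gamma_s$ covering $(v_{l-1},v_l)$ begins at $v_a$, so that $\Gamma_s(v_a)=\Lambda_{s,a}$. By (\ref{drop}) and the monotonicity of $\theta_{s,l}$ in $l$,
\[
\Gamma_s(v_a)-\Gamma_s(v_l)\geq\Lambda_{s,a}-\Lambda_{s,l}\geq(v_l-v_a)\theta_{s,l}.
\]
Hence $t_s\geq\theta_{s,l}\geq0$ on $(v_{l-1},v_l)$.

Since $t_s$ is nonincreasing, for every $b\geq0$ we have
\[
\int_0^1\min\{t_s(v),b\}\,dv=\min_{0\leq v\leq1}\{bv+\Gamma_s(v)\},
\]
and this is nonincreasing in $s$. The concave function $M_{s+1}$ of the treatment design is a nonnegative linear combination of functions $\min(\cdot,b)$. It follows that $\int_0^1 M_{s+1}(t_{s+1})\,dv\leq\int_0^1 M_{s+1}(t_s)\,dv$. By Lemma \ref{step}, (\ref{reject}) is at most
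\begin{align*}
\sum_{s\geq1}\int_0^1\{M_s(t_s)-M_{s+1}(t_s)\}\,dv
&\leq\sum_{s\geq1}\int_0^1\{M_s(t_s)-M_{s+1}(t_{s+1})\}\,dv\\
&=\int_0^1M_1(t_1)\,dv\leq\int_0^1t_1\,dv=\alpha.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Theorem \ref{upper}]
The final counts of any design equal $(S_n,F_n)$ for some $n$ in its list of outcomes, so (\ref{cs}) is sufficient. Conversely, stop at the first $n$ with $U(S_n,F_n)<p$, or at $n=\nu$. Since $U$ is nonincreasing in $f$, this is a boundary design as in Section \ref{examples}, and it is success-monotone. As $\nu\to\infty$, its non-coverage probability increases to the left side of (\ref{cs}).

By the law of the iterated logarithm, almost surely
\[
\limsup_{n\to\infty}\frac{p-S_n/n}{(2pq\,n^{-1}\log\log n)^{1/2}}=1.
\]
Together with (\ref{cs}), this gives the second statement. It also shows that the left side of (\ref{cs}) equals 1 for $U=p_U$, because $p_U(S_n,F_n)-S_n/n\leq(4\alpha n)^{-1/2}$ by Chebyshev's inequality. This gives the last statement.
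\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
For $n\leq k<n+m$ and $p\in(0,1)$, let $R_k$ be the set of $x\in\{0,\ldots,k\}$ with $p\notin C_n(x,k-x)$. Write $P_k$ for the $Bin(k,p)$ distribution and $\sigma_k=(kpq)^{1/2}$. Let $a_k(\gamma)$ and $b_k(\gamma)$ be the numbers of $x\in\{0,\ldots,k\}$ with $P_k[0,x]\leq\gamma$ and $P_k[x,k]\leq\gamma$, respectively. Put
\[
D_k(p)=|R_k|-a_k(\alpha/2)-b_k(\alpha/2).
\]
By Fubini's theorem,
\[
\bar L_{n,m}(CP)-\bar L_{n,m}(C_n)=\frac{\int_0^1\sum_kD_k(p)\,dp}{\sum_k(k+1)}.
\]
By Fatou's lemma, the first assertion follows once we show that (i) $D_k(p)$ is bounded above by a constant depending only on $\alpha$, and (ii) $\limsup m^{-1}\sum_kD_k(p)\leq0$ for every irrational $p$.

Let $\phi$ be the standard normal density and $z_\gamma$ its upper $\gamma$-quantile. We use the expansion
\[
P_k[0,x]=\Phi(y)+\frac{q-p}{6\sigma_k}(1-y^2)\phi(y)+O(\sigma_k^{-2}),\qquad y=\frac{x+1/2-kp}{\sigma_k},
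\]
which holds uniformly in $p$ and in integers $x$ \citep[Chapter VII]{uspensky}. Differencing it gives the local limit theorem. Inverting it gives, as $\sigma_k\to\infty$,
\begin{equation}\label{quant}
\begin{split}
a_k(\gamma)&=\big\lfloor kp-z_\gamma\sigma_k+(q-p)(z_\gamma^2-1)/6+1/2+o(1)\big\rfloor,\\
b_k(\gamma)&=\big\lfloor kq-z_\gamma\sigma_k-(q-p)(z_\gamma^2-1)/6+1/2+o(1)\big\rfloor,
\end{split}
\end{equation}
uniformly in $p$ and for $\gamma$ in compact subsets of $(0,1)$.

\emph{Step 1: reduction to a single division of $\alpha$.} Since $\alpha\leq0.1$, we have $z_\alpha^2>2\log2$, so there is a $\delta>0$ with $\phi(2\delta)>2\phi(z_\alpha)$. Let $I$ be the set of integers within $\delta\sigma_n$ of $np$. Suppose that $\sigma_n$ is large and $m\leq\delta\sigma_n/2$. Then $I$ contains the modes of $P_k$. By the local limit theorem, every point of $I$ has at least twice the $P_k$-probability of any point $x\leq a_k(\alpha)$. Consequently, for $A\subseteq\{0,\ldots,\max I\}$ and $0\leq\gamma\leq\alpha$,
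\begin{equation}\label{count}
P_k(A)\leq\gamma\quad\mbox{implies}\quad|A|+|A\cap I|\leq a_k(\gamma).
\end{equation}
Indeed, the points of $A\setminus I$ have at least the total probability of the same number of smallest nonnegative integers, and each point of $A\cap I$ outweighs any two of $0,\ldots,a_k(\gamma)$. If the conclusion failed, we would have $P_k(A)\geq P_k[0,a_k(\gamma)]>\gamma$. The mirror image of (\ref{count}) holds for $b_k$.

The set $I$ contains two disjoint blocks of $m$ consecutive integers. One of them, $I_0$, satisfies
\begin{equation}\label{block}
\sum_k|R_k\cap I_0|\leq\sum_k|R_k\cap(I\setminus I_0)|.
\end{equation}
Let $R_k^-$ and $R_k^+$ be the parts of $R_k$ to the left and right of $I_0$. Fix $k,k'\in[n,n+m)$, and consider the outcomes $(x,k-x)$ with $x\in R_k^-$ and $(x',k'-x')$ with $x'\in R_{k'}^+$. Since $x'-x>m>|k'-k|$, no two of them are comparable coordinatewise.

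Stop as soon as both counts are at least those of one of these outcomes, or after $n+m-1$ trials. This is a staircase design with sample size in $[n,n+m)$. By incomparability, every sequence of trials that passes through one of the outcomes stops there. The coverage assumption therefore gives $P_k(R_k^-)+P_{k'}(R_{k'}^+)\leq\alpha$. Put $\gamma=\max_kP_k(R_k^-)$ and $\gamma'=\alpha-\gamma$. Then (\ref{count}) and (\ref{block}) yield
\begin{equation}\label{split}
\sum_kD_k(p)\leq\sum_k\{a_k(\gamma)+b_k(\gamma')-a_k(\alpha/2)-b_k(\alpha/2)\},
\end{equation}
where $\gamma$ and $\gamma'$ do not depend on $k$.

\emph{Step 2: an unequal division gains nothing.} Choose $\gamma_0\in(0,\alpha/2)$ with $z_{\gamma_0}+z_\alpha>2z_{\alpha/2}$. If $\min(\gamma,\gamma')<\gamma_0$, then (\ref{quant}) and monotonicity in $\gamma$ show that the summands on the right of (\ref{split}) are negative for large $\sigma_n$.

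Otherwise (\ref{quant}) applies to all four terms. On $[\gamma_0,\alpha]$ the function $\gamma\mapsto z_\gamma$ has a positive second derivative. Hence, before rounding, each summand is at most
\[
-c_1\sigma_k(\gamma-\gamma')^2+c_2|\gamma-\gamma'|+o(1)\leq\frac{c_2^2}{4c_1\sigma_k}+o(1)=o(1),
\]
where $c_1,c_2>0$ depend only on $\alpha$. Rounding adds at most 2.

Applying both steps to a single sample size $k$, that is, with a window of length one, proves (i) when $\sigma_k$ exceeds a constant. For smaller $\sigma_k$, note that $D_k(p)$ is at most the number of $x$ whose Clopper--Pearson interval contains $p$. By Chebyshev's inequality this is at most $1+2\sigma_k(2/\alpha)^{1/2}$.

For (ii), fix an irrational $p$. Since $m=o(n^{1/2})$, we have $\sigma_k=\sigma_n+o(1)$ uniformly in $k$. Modulo one, each of the four quantities being rounded therefore equals $\pm kp$, plus a term not depending on $k$, plus $o(1)$. The multiples of $p$ are equidistributed modulo one, uniformly over shifts. As $m\to\infty$, each of the four fractional parts thus has mean $1/2+o(1)$ over $k$. The rounding errors cancel on average, which proves (ii).

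Finally, the Jeffreys interval is contained in the Clopper--Pearson interval, by the stochastic ordering of beta distributions. For each $p$, their expected lengths at sample size $k$ differ by $k^{-1}+o(k^{-1})$ \citep{thulin}. Fatou's lemma gives $\bar L_{n,m}(CP)\geq\bar L_{n,m}(J)+n^{-1}-o(n^{-1})$, and the second assertion follows.
\end{proof}

\begin{thebibliography}{99}
\bibitem[Agresti and Coull(1998)]{ac} Agresti, A., Coull, B.A. (1998). Approximate is better than ``exact'' for interval estimation of binomial proportions. \emph{The American Statistician}, 52, 119--126.
\bibitem[Altham(1969)]{altham} Altham, P.M.E. (1969). Exact Bayesian analysis of a $2\times2$ contingency table, and Fisher's ``exact'' significance test. \emph{Journal of the Royal Statistical Society B}, 31, 261--269.
\bibitem[Baas et al.(2025)]{baas} Baas, S., Jacko, P., Villar, S.S. (2025). Exact statistical analysis for response-adaptive clinical trials: a general and computationally tractable approach. \emph{Computational Statistics \& Data Analysis}.
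\bibitem[Ball and Provan(1982)]{bp} Ball, M.O., Provan, J.S. (1982). Bounds on the reliability polynomial for shellable independence systems. \emph{SIAM Journal on Algebraic and Discrete Methods}, 3, 166--181.
\bibitem[Blaker(2000)]{blaker} Blaker, H. (2000). Confidence curves and improved exact confidence intervals for discrete distributions. \emph{Canadian Journal of Statistics}, 28, 783--798.
\bibitem[Brown et al.(2001)]{bcd} Brown, L.D., Cai, T.T., DasGupta, A. (2001). Interval estimation for a binomial proportion. \emph{Statistical Science}, 16, 101--133.
\bibitem[Buehler(1957)]{buehler} Buehler, R.J. (1957). Confidence intervals for the product of two binomial parameters. \emph{Journal of the American Statistical Association}, 52, 482--493.
\bibitem[Chen and Chen(2013)]{chen} Chen, Z., Chen, X. (2013). Exact methods for multistage estimation of a binomial proportion. arXiv:1302.3447.
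\bibitem[Clopper and Pearson(1934)]{cp} Clopper, C.J., Pearson, E.S. (1934). The use of confidence or fiducial limits illustrated in the case of the binomial. \emph{Biometrika}, 26, 404--413.
\bibitem[Girshick et al.(1946)]{gms} Girshick, M.A., Mosteller, F., Savage, L.J. (1946). Unbiased estimates for certain binomial sampling problems with applications. \emph{Annals of Mathematical Statistics}, 17, 13--23.
\bibitem[Howard et al.(2021)]{howard} Howard, S.R., Ramdas, A., McAuliffe, J., Sekhon, J. (2021). Time-uniform, nonparametric, nonasymptotic confidence sequences. \emph{Annals of Statistics}, 49, 1055--1080.
\bibitem[Jennison and Turnbull(1983)]{jt} Jennison, C., Turnbull, B.W. (1983). Confidence intervals for a binomial parameter following a multistage test with application to MIL-STD 105D and medical trials. \emph{Technometrics}, 25, 49--58.
\bibitem[Kahn et al.(1984)]{kss} Kahn, J., Saks, M., Sturtevant, D. (1984). A topological approach to evasiveness. \emph{Combinatorica}, 4, 297--306.
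\bibitem[Khamaru and Zhang(2024)]{kz} Khamaru, K., Zhang, C.-H. (2024). Inference with the upper confidence bound algorithm. arXiv:2408.04595.
\bibitem[Nie et al.(2018)]{nie} Nie, X., Tian, X., Taylor, J., Zou, J. (2018). Why adaptively collected data have negative bias and how to correct for it. \emph{Proceedings of AISTATS 2018}.
\bibitem[Robbins(1970)]{robbins} Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1397--1409.
\bibitem[Shin et al.(2019)]{shin} Shin, J., Ramdas, A., Rinaldo, A. (2019). Are sample means in multi-armed bandits positively or negatively biased? \emph{Advances in Neural Information Processing Systems}, 32.
\bibitem[Simon(1989)]{simon} Simon, R. (1989). Optimal two-stage designs for phase II clinical trials. \emph{Controlled Clinical Trials}, 10, 1--10.
\bibitem[Stanley(1977)]{stanley} Stanley, R.P. (1977). Cohen--Macaulay complexes. In M. Aigner (ed.), \emph{Higher Combinatorics}, 51--62. Reidel.
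\bibitem[Thompson(1990)]{thompson} Thompson, S.K. (1990). Adaptive cluster sampling. \emph{Journal of the American Statistical Association}, 85, 1050--1059.
\bibitem[Thulin(2014)]{thulin} Thulin, M. (2014). The cost of using exact confidence intervals for a binomial proportion. \emph{Electronic Journal of Statistics}, 8, 817--840. arXiv:1303.1288.
\bibitem[Thulin and Zwanzig(2017)]{tz} Thulin, M., Zwanzig, S. (2017). Exact confidence intervals and hypothesis tests for parameters of discrete distributions. \emph{Bernoulli}, 23, 479--502.
\bibitem[Uspensky(1937)]{uspensky} Uspensky, J.V. (1937). \emph{Introduction to Mathematical Probability}. McGraw-Hill.
\bibitem[Wei and Durham(1978)]{wd} Wei, L.J., Durham, S. (1978). The randomized play-the-winner rule in medical trials. \emph{Journal of the American Statistical Association}, 73, 840--843.
\bibitem[Zhang et al.(2020)]{zjm} Zhang, K.W., Janson, L., Murphy, S.A. (2020). Inference for batched bandits. \emph{Advances in Neural Information Processing Systems}, 33.
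\bibitem[Ziegler(1995)]{ziegler} Ziegler, G.M. (1995). \emph{Lectures on Polytopes}. Springer.
\end{thebibliography}

\end{document}
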